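# Bilinear complementarity measures, Jordan algebras, and the limit points of an Augmented Lagrangian method in nonlinear conic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In nonlinear semidefinite programming, the sequential optimality condition defined by the Jordan product (CAKKT) is known to imply the Approximate-KKT (AKKT) condition. We find all proper cones and all bilinear complementarity measures for which this implication holds for every continuously differentiable problem. It holds if and only if the cone is symmetric for some inner product and the measure is equivalent in norm to the Jordan product. On symmetric cones, CAKKT also implies the approximate gradient projection condition.

We then give an explicit measure, not bilinear, that the safeguarded Augmented Lagrangian method drives to zero at its feasible limit points, on any proper cone and without a Łojasiewicz assumption. If the derivative of the constraint is locally Lipschitz, and tolerances and penalty increases may be chosen freely, this measure characterizes the attainable feasible limit points. If the generalized Łojasiewicz inequality also holds, the resulting condition is strictly stronger than every bilinear one.

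**Keywords** Nonlinear conic programming · Symmetric cones · Sequential optimality conditions · Lyapunov-like transformations · Augmented Lagrangian method

**Mathematics Subject Classification** 90C30 · 90C46 · 65K05 · 17C20

## 1 Introduction

Sequential optimality conditions describe what an optimization algorithm achieves when no constraint qualification is available. The multiplier estimates may then be unbounded, and different ways of measuring complementarity give different conditions. The standard ones in nonlinear programming are Approximate-KKT (AKKT) [1], approximate gradient projection (AGP) [2] and Complementarity-AKKT (CAKKT) [3].

For semidefinite constraints, AKKT was defined in [4] by pairing the eigenvalues of the constraint with those of the multiplier. Bilinear measures are easier to evaluate, but the inner product is too weak to imply AKKT [5]. The Jordan product is strong enough on second-order cones [5]. Andreani, Fukuda, Haeser, Santos and Secchin proved the same for the semidefinite cone [6, Theorem 3]. They also showed that, under a generalized Łojasiewicz inequality, the feasible limit points of an Augmented Lagrangian method satisfy CAKKT [6, Theorem 5].

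The theory has been extended in several directions. In [7], AKKT and AGP are developed for general closed convex cones, and the Augmented Lagrangian method is shown to reach AGP points. In [8], a strengthened Jordan-algebraic version of CAKKT is proposed for all symmetric cones and established for Augmented Lagrangian and interior point methods. A sequential quadratic method reaching CAKKT points is given in [9]. For nonlinear programming, the best possible description of Augmented Lagrangian limit points is studied in [10], through a condition formulated in terms of the algorithm itself.

Bilinear complementarity relations also exist on cones that are not symmetric [11, 12], so one may ask how far [6, Theorem 3] extends. Our main result, Theorem 1, answers this for proper cones and continuously differentiable data. The implication holds on every symmetric cone, with AGP in place of AKKT. It fails for every bilinear measure if the cone is not symmetric for any inner product. On a symmetric cone, it fails for every bilinear measure that is not equivalent to the Jordan product. We know of no earlier result in these two converse directions.

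A stronger convergence theory therefore needs a measure that is not bilinear. We give one that the Augmented Lagrangian method drives to zero at its feasible limit points on any proper cone (Theorem 5). If the constraint has a locally Lipschitz derivative, every point satisfying the resulting condition is the limit of a run of the method with suitable tolerances and penalty parameters (Theorem 6). The aim of an exact description comes from [10], but our condition involves neither penalty parameters nor safeguards.

Section 2 contains the classification of bilinear measures, Sect. 3 treats the Augmented Lagrangian method, and Sect. 4 discusses the scope of the results.

## 2 Complementarity measures on proper cones

We study the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\in\mathcal K, \tag{NCP}$$

where $\mathcal E\ne\{0\}$ is a Euclidean space and $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathcal E$ are $C^1$. The cone $\mathcal K\subset\mathcal E$ is *proper*: closed, convex, pointed and with nonempty interior. Let $\mathcal K^*$ be its dual cone, and put

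$$\mathcal L(x,\mu):=f(x)-\langle g(x),\mu\rangle,\qquad \mathcal C:=\{(s,\mu)\in\mathcal K\times\mathcal K^*:\langle s,\mu\rangle=0\}.$$

We write $\Pi_{\mathcal K}$ and $[\,\cdot\,]_+$ for the projections onto $\mathcal K$ and $\mathcal K^*$. Moreau's decomposition states that $u=\Pi_{\mathcal K}(u)-[-u]_+$ and $(\Pi_{\mathcal K}(u),[-u]_+)\in\mathcal C$. Infeasibility is measured by

$$P(x):=\operatorname{dist}(g(x),\mathcal K)^2=\|[-g(x)]_+\|^2.$$

A *bilinear complementarity measure*, or *bilinear measure* for short, is a bilinear map $B:\mathcal E\times\mathcal E\to\mathbb R^p$ that vanishes on $\mathcal C$. A *stationary sequence* at a feasible point $x^*$ is a sequence $(x^k,\mu^k)\in\mathbb R^n\times\mathcal K^*$ with $x^k\to x^*$ and $\nabla_x\mathcal L(x^k,\mu^k)\to0$. We say that $x^*$ satisfies:

- **AKKT** if some stationary sequence admits $s^k\to g(x^*)$ with $(s^k,\mu^k)\in\mathcal C$;
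- **AGP** if some stationary sequence has $\langle\Pi_{\mathcal K}(g(x^k)),\mu^k\rangle\to0$;
- **$B$-CAKKT** if some stationary sequence has $B(g(x^k),\mu^k)\to0$.

Vanishing on $\mathcal C$ is exactly what makes $B$-CAKKT a necessary optimality condition. Indeed, at a local minimizer the usual penalty argument [3, 7] gives a stationary sequence with $\mu^k=k[-g(x^k)]_+$ and $kP(x^k)\to0$. If $B$ vanishes on $\mathcal C$, then $B(g(x^k),\mu^k)=O(kP(x^k))$. Conversely, if $(s,\mu)\in\mathcal C$, then $s$ minimizes $\langle\cdot,\mu\rangle$ over $\mathcal K$, and $B$-CAKKT at $s$ forces $B(s,\mu)=0$.

We also recall why AGP implies AKKT. Put $u^k=\Pi_{\mathcal K}(g(x^k))$ and write $u^k-\mu^k=s^k-\nu^k$ with $(s^k,\nu^k)\in\mathcal C$. Then

$$\|u^k-s^k\|^2=\|\mu^k-\nu^k\|^2=\langle u^k-s^k,\mu^k-\nu^k\rangle\le\langle u^k,\mu^k\rangle\to0,$$

so $(x^k,\nu^k)$ and $s^k$ verify AKKT.

A cone is *symmetric* if it is self-dual and its linear automorphisms act transitively on its interior. Equivalently, it is the cone of squares of a Euclidean Jordan algebra $(\mathcal E,\circ)$ with $\langle u\circ v,w\rangle=\langle u,v\circ w\rangle$ [13, Chapter III]. Complementary elements then share a Jordan frame and have zero product. Thus $u\circ\mu$ is a bilinear measure, and it defines CAKKT.

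On symmetric cones our AKKT agrees with the spectral definition in [6]. That definition asks for Jordan frames $\{c_i^k\}$ of $\mu^k$ converging to a frame of $g(x^*)$, with $\lambda_i(\mu^k)\to0$ whenever $\lambda_i(g(x^*))>0$. Given such frames, replace those eigenvalues of $\mu^k$ by zero and take $s^k=\sum_i\lambda_i(g(x^*))c_i^k$. Conversely, take a convergent subsequence of common frames of $s^k$ and $\mu^k$.

Finally, AKKT does not depend on the inner product of $\mathcal E$. If $\langle u,\mu\rangle=\langle u,J\mu\rangle'$ for a second inner product, the substitution $\mu\mapsto J\mu$ preserves stationary sequences and complementary pairs.

Below, "$B$-CAKKT implies AKKT" refers to all feasible points of all problems (NCP) over the given cone.

**Theorem 1** *Let $\mathcal K$ be a proper cone.*

*(a) There is a bilinear measure $B$ for which $B$-CAKKT implies AKKT if and only if $\mathcal K$ is symmetric with respect to some inner product.*

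*(b) Let $\mathcal K$ be symmetric, with Jordan product $\circ$, and let $B$ be a bilinear measure. Then $B$-CAKKT implies AKKT if and only if there are $\alpha_1,\alpha_2>0$ such that*

$$\alpha_1\|u\circ\mu\|\le\|B(u,\mu)\|\le\alpha_2\|u\circ\mu\|\qquad\text{for all }u\in\mathcal E,\ \mu\in\mathcal K. \tag{1}$$

*In this case $B$-CAKKT implies AGP, with the same sequence.*

*Whenever $B$-CAKKT does not imply AKKT, there is a counterexample with $f$ linear and $g$ of class $C^\infty$.*

The proof occupies the rest of this section.

### 2.1 The Jordan product

In a Euclidean Jordan algebra, write $u_+=[u]_+$, $u_-=[-u]_+$ and $|u|=u_++u_-$. One can try to strengthen CAKKT, in the spirit of [8], by testing $u_+$ and $u_-$ separately. The next result shows that this separation is automatic.

**Theorem 2** *Let $\mathcal K$ be symmetric. For all $u\in\mathcal E$ and $\mu\in\mathcal K$,*

$$\|u_+\circ\mu\|^2+\|u_-\circ\mu\|^2\le\tfrac32\|u\circ\mu\|^2. \tag{2}$$

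*In particular, every sequence verifying CAKKT verifies AGP. Moreover, every bilinear measure satisfies the upper bound in (1).*

*Proof* Let $e$ be the unit and let $\mu=\sum_{i=1}^r\mu_ic_i$ be a spectral decomposition. The Peirce decomposition [13, Theorem IV.2.1] is an orthogonal sum $\mathcal E=\bigoplus_{i\le j}\mathcal E_{ij}$, and multiplication by $\sum_i a_ic_i$ acts on $\mathcal E_{ij}$ as the scalar $(a_i+a_j)/2$. Writing $u=\sum_{i\le j}u_{ij}$, we get

$$\|u\circ\mu\|^2=\sum_{i\le j}\frac{(\mu_i+\mu_j)^2}{4}\|u_{ij}\|^2,\qquad \langle u^2,\mu^2\rangle=\langle u,\mu^2\circ u\rangle=\sum_{i\le j}\frac{\mu_i^2+\mu_j^2}{2}\|u_{ij}\|^2. \tag{3}$$

Since all $\mu_i\ge0$, this gives $\|u\circ\mu\|^2\le\langle u^2,\mu^2\rangle\le2\|u\circ\mu\|^2$. As $|u|^2=u^2$, it follows that $\||u|\circ\mu\|^2\le2\|u\circ\mu\|^2$. The parallelogram law yields (2). The claim about AGP follows from $\langle u_+,\mu\rangle=\langle u_+\circ\mu,e\rangle$.

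Now let $u^{(i)}$ be the sum of the Peirce components of $u$ having $i$ as an index. Then $u-u^{(i)}$ lies in the subalgebra $\{y:y\circ c_i=0\}$. This subalgebra is spanned by its squares, which are complementary to $c_i$. Hence $B(u,\mu)=\sum_i\mu_iB(u^{(i)},c_i)$. By (3), $\mu_i\|u^{(i)}\|\le2\|u\circ\mu\|$, which proves the upper bound. □

The constant in (2) is attained in $\mathbb S^2$, at $u=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\mu=\begin{pmatrix}1&0\\0&0\end{pmatrix}$.

### 2.2 A necessary inequality

Let $\mathcal K$ again be any proper cone. Fix $\bar e\in\operatorname{int}\mathcal K^*$, scaled so that the compact base $\Sigma:=\{s\in\mathcal K:\langle s,\bar e\rangle=1\}$ lies in the unit ball. As a substitute for the smallest eigenvalue, define

$$d(\mu):=\min_{s\in\Sigma}\langle s,\mu\rangle.$$

This function is concave, positively homogeneous and $1$-Lipschitz, and $d(\mu+t\bar e)=d(\mu)+t$. It is positive exactly on $\operatorname{int}\mathcal K^*$ and vanishes exactly on the boundary of $\mathcal K^*$.

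**Lemma 1** *Let $B$ be a bilinear measure. Suppose that $B$-CAKKT implies AKKT whenever $f$ is linear and $g$ is $C^\infty$. Then there is $\delta>0$ such that*

$$\|B(u,\mu)\|\ge\delta\,d(\mu)\qquad\text{whenever }\mu\in\mathcal K^*\text{ and }\operatorname{dist}(u,\Sigma)\le\delta. \tag{4}$$

*Proof* Otherwise there are $u^k\to u^*\in\Sigma$ and $\mu^k$ with $d(\mu^k)=1$ and $B(u^k,\mu^k)\to0$. Fix $e\in\operatorname{int}\mathcal K$, and put $\sigma_k=1/\langle e,\mu^k\rangle$ and $b^k=\sigma_k\mu^k$. The $b^k$ lie in a compact base of $\mathcal K^*$, and $d(b^k)=\sigma_k$. Passing to a subsequence, we may assume that $\pi^k:=(u^k,b^k,\sigma_k)$ has a limit $\pi^*$ and that $\|\pi^k-\pi^*\|\le2^{-k^2}$.

Let $\psi:\mathbb R\to[0,1]$ be a $C^\infty$ function supported in $(3/4,5/4)$ and equal to $1$ near $1$. Define

$$(u(t),b(t),\sigma(t)):=\pi^*+\sum_{k\ge1}\psi(2^kt)(\pi^k-\pi^*).$$

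The series and all its derivatives converge uniformly, so this curve is $C^\infty$. The summands have disjoint supports. Hence the curve equals $\pi^k$ near $t=2^{-k}$, and each of its values is a convex combination of $\pi^*$ and one $\pi^k$. By concavity, $d(b(t))\ge\sigma(t)$ for all $t$.

For $x=(t,y,w)\in\mathbb R\times\mathcal E\times\mathbb R$, let

$$f(x)=w,\qquad g(x)=u(t)+y+\big(\sigma(t)w-\langle b(t),y\rangle\big)e.$$

The origin is feasible, with $g(0)=u^*\ne0$, and

$$\nabla_y\mathcal L(x,\mu)=\langle e,\mu\rangle b(t)-\mu,\qquad \partial_w\mathcal L(x,\mu)=1-\sigma(t)\langle e,\mu\rangle. \tag{5}$$

At $x^k=(2^{-k},0,0)$ we have $\nabla_x\mathcal L(x^k,\mu^k)=0$ and $g(x^k)=u^k$. So the origin satisfies $B$-CAKKT.

Now take any stationary sequence $((t_k,y^k,w_k),\nu^k)$ at the origin. By (5),

$$d(\nu^k)=\langle e,\nu^k\rangle d(b(t_k))+o(1)\ge\langle e,\nu^k\rangle\sigma(t_k)+o(1)=1+o(1).$$

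Thus $\nu^k$ is eventually interior to $\mathcal K^*$, and then only $s^k=0$ is complementary to it. Since $g(0)\ne0$, AKKT fails, a contradiction. □

**Example 1** On $\mathbb S^2_+$, let $B(u,\mu)$ consist of the three lower triangular entries of the matrix product $u\mu$. For positive semidefinite $u$ and $\mu$, the equation $B(u,\mu)=0$ is equivalent to complementarity. Take $\bar e=I$, so that $d=\lambda_{\min}$, and

$$u^k=\begin{pmatrix}1&-1/k\\-1/k&1/(2k^2)\end{pmatrix},\quad \mu^k=\begin{pmatrix}1&k\\k&2k^2\end{pmatrix},\quad u^k\mu^k=\begin{pmatrix}0&-k\\-1/(2k)&0\end{pmatrix}.$$

Here $\operatorname{dist}(u^k,\Sigma)\to0$ and $B(u^k,\mu^k)\to0$, while $d(\mu^k)\ge\det\mu^k/\operatorname{Tr}\mu^k\ge1/3$. By Lemma 1, $B$-CAKKT does not imply AKKT.

### 2.3 The cone must be symmetric

Let $G$ be the identity component of the linear automorphism group of $\mathcal K^*$. It is closed in $GL(\mathcal E)$ and contains the positive multiples of the identity. Its Lie algebra is the space of Lyapunov-like transformations (see [12]):

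$$\mathfrak g=\{A:\langle s,A\mu\rangle=0\text{ for all }(s,\mu)\in\mathcal C\}. \tag{6}$$

The components of a bilinear measure therefore have the form $B_i(u,\mu)=\langle u,A_i\mu\rangle$ with $A_i\in\mathfrak g$.

We use two elementary facts about a closed subgroup of $GL(\mathcal E)$ preserving a proper cone $Q$.

- (F1) If $T_k$ belongs to the group, $z^k\to z\in\operatorname{int}Q$ and $\{T_kz^k\}$ is bounded, then $\{T_k\}$ is bounded. Indeed, for large $k$ we have $T_kz^k\pm T_ky\in Q$ for all $y$ in a fixed ball about $0$, and $Q$ is closed and pointed.
- (F2) Orbits of interior points are relatively closed in $\operatorname{int}Q$. This follows by applying (F1) to $T_k$ and to $T_k^{-1}$.

The next proof borrows two classical ideas. Limits of automorphisms at extreme rays come from the study of cones with a cocompact group action (see [14]). The link between reductive groups and self-duality goes back to the theory of homogeneous cones (see [15]). The work lies in deriving cocompactness and reductivity from (4).

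**Theorem 3** *If some bilinear measure satisfies (4), then $\mathcal K$ is symmetric with respect to some inner product.*

*Proof* **Step 1: a dual form of (4).** We claim that there is $\kappa>0$ such that every $\mu\in\operatorname{int}\mathcal K^*$ admits $A\in\mathfrak g$ with

$$\|A\mu\|=1,\qquad d(A\mu)\ge\delta,\qquad\|A\|\le\kappa/d(\mu). \tag{7}$$

The compact convex set $\{B(u,\mu):\operatorname{dist}(u,\Sigma)\le\delta\}$ has distance at least $\delta d(\mu)$ from the origin. So there is a unit vector $\xi$ whose inner product with every point of this set is at least $\delta d(\mu)$. For $A'=\sum_i\xi_iA_i$, minimizing over $u$ gives

$$d(A'\mu)-\delta\|A'\mu\|\ge\delta d(\mu).$$

In particular $\|A'\mu\|\ge d(A'\mu)\ge\delta d(\mu)$. Hence (7) holds with $A=A'/\|A'\mu\|$ and $\kappa=\delta^{-1}\sum_i\|A_i\|$.

**Step 2: a compact subset of $\operatorname{int}\mathcal K^*$ meets every interior orbit.** Consider $h(z)=d(z)-\frac12\|z\|^2$ on the $G$-orbit of an interior point. By scaling, its supremum is positive. The sets $\{h\ge\eta\}$ with $\eta>0$ are compact subsets of $\operatorname{int}\mathcal K^*$. By (F2), the supremum is attained at some $z$.

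Take $A$ from (7) at $z$. Since $d$ is superadditive and Lipschitz,

$$h(e^{tA}z)\ge h(z)+t(\delta-\|z\|)+o(t)\qquad(t\downarrow0).$$

Therefore $\|z\|\ge\delta$. Also $\frac12\|z\|^2<d(z)\le\|z\|$. So $z$ belongs to the compact set $\Omega:=\{z:\|z\|\le2,\ d(z)\ge\delta^2/2\}$.

**Step 3: $G$ is transitive on $\operatorname{int}\mathcal K^*$.** Let $v$ generate an extreme ray of $\mathcal K^*$. Write $v+\bar e/k=T_kz^k$ with $T_k\in G$ and $z^k\in\Omega$. By (F1), we may assume that $z^k\to z\in\Omega$ and $T_k\to R$. Then $Rz=v$ and $R\mathcal K^*\subset\mathcal K^*$.

For $y\in\mathcal K^*$ and small $\epsilon>0$, both terms of $v=\epsilon Ry+R(z-\epsilon y)$ lie in $\mathcal K^*$. Hence $Ry\in\mathbb R_+v$. We have shown that, for some $s\in\mathcal K\setminus\{0\}$,

$$\text{the map }y\mapsto\langle s,y\rangle v\text{ is a limit of elements }T_k\in G. \tag{8}$$

Suppose that $\mu\in\operatorname{int}\mathcal K^*$ and that some $w\ne0$ is orthogonal to $\mathfrak g\mu$. Extreme rays span $\mathcal E$, so we can choose $v$ with $\langle w,v\rangle\ne0$. After multiplying $w$ by a nonzero real number, (8) gives $T_k^\top w\to\langle w,v\rangle s\in\Sigma$. However,

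$$B_i(T_k^\top w,T_k^{-1}\mu)=\langle w,T_kA_iT_k^{-1}\mu\rangle=0\quad\text{for all }i,$$

while $d(T_k^{-1}\mu)>0$. This contradicts (4). Thus $\mathfrak g\mu=\mathcal E$ for all interior $\mu$. All interior orbits are then open, and connectedness gives transitivity.

**Step 4: bounded stabilizers on the boundary.** Call $\mu\in\mathcal K^*$ *smooth* if $\mathcal K\cap\mu^\perp$ is a single ray $\mathbb R_+s$, $s\neq0$. We claim that there are then $A\in\mathfrak g$ and $\lambda\in\mathbb R$ with

$$A\mu=0,\qquad A^\top s=\lambda s,\qquad\lambda\ge\delta,\qquad\|A\|\le\kappa. \tag{9}$$

Normalize $s\in\Sigma$. Since $d(\mu+\epsilon\bar e)=\epsilon$, multiplying the operator in (7) by $\epsilon$ gives $A_\epsilon\in\mathfrak g$ with

$$\|A_\epsilon\|\le\kappa,\qquad\|A_\epsilon(\mu+\epsilon\bar e)\|=\epsilon,\qquad\langle s,A_\epsilon(\mu+\epsilon\bar e)\rangle\ge\delta\epsilon.$$

By (6), the last inequality says that $\langle s,A_\epsilon\bar e\rangle\ge\delta$. A limit point $A$ as $\epsilon\downarrow0$ satisfies $A\mu=0$ and $\langle s,A\bar e\rangle\ge\delta$. The maps $e^{tA^\top}$ preserve both $\mathcal K$ and $\mu^\perp$. Therefore $A^\top s=\lambda s$, with $\lambda=\langle A^\top s,\bar e\rangle\ge\delta$.

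**Step 5: $\mathfrak g$ has no nonzero abelian ideal consisting of nilpotent operators.** Let $N\ne0$ belong to such an ideal $\mathfrak a$. We first prove that $N^2\in\mathfrak g$.

Let $\mu$ be smooth, with ray $\mathbb R_+s$. For $t>0$, the point $e^{tN}\mu$ is smooth, with ray $\mathbb R_+e^{-tN^\top}s$. Take $A_t$ and $\lambda_t$ from (9) at this point, and put $W_t=[A_t,N]\in\mathfrak a$. Since $W_t$ commutes with $N$,

$$D_t:=e^{-tN}A_te^{tN}=A_t+tW_t,\qquad D_tN^2=N^2D_t+2NW_t.$$

Moreover $D_t\mu=0$ and $D_t^\top s=\lambda_ts$. Consequently

$$\lambda_t\langle s,N^2\mu\rangle=\langle s,D_tN^2\mu\rangle=2\langle s,NW_t\mu\rangle=-\frac2t\langle s,NA_t\mu\rangle.$$

Since $\lambda_t\ge\delta$ and $\|A_t\|\le\kappa$, letting $t\to\infty$ gives $\langle s,N^2\mu\rangle=0$.

Now let $\mu$ be any boundary point of $\mathcal K^*$. The superdifferential of $d$ at $\mu$ is $\Sigma\cap\mu^\perp$. By [16, Theorem 25.6], it is the closed convex hull of the limits of $\nabla d(z^k)$ along differentiability points $z^k\to\mu$. For such a sequence, the points $z^k-d(z^k)\bar e$ are smooth, have rays $\mathbb R_+\nabla d(z^k)$, and converge to $\mu$. So $\langle s,N^2\mu\rangle=0$ for all $s\in\Sigma\cap\mu^\perp$. By (6), $N^2\in\mathfrak g$.

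Choose $q\ge1$ with $N^q\ne0=N^{q+1}$. For all real $a$ and $t$, the group $G$ contains

$$\exp\big(atN-\tfrac12t^2N^2\big)=\sum_{j=0}^q\frac{\mathrm{He}_j(a)}{j!}\,t^jN^j,$$

where $\mathrm{He}_j$ is the $j$-th Hermite polynomial. Dividing by $t^q$ and letting $t\to+\infty$ gives $\mathrm{He}_q(a)N^q\mathcal K^*\subset\mathcal K^*$. The polynomial $\mathrm{He}_q$ has $q$ simple real zeros, so it takes both signs. Since $\mathcal K^*$ is proper, $N^q=0$, a contradiction.

**Step 6: self-duality.** Let $\mathfrak r$ be the radical of $\mathfrak g$. The solvable ideal $[\mathfrak g,\mathfrak r]$ consists of nilpotent operators [17, Chapter I, §5.3]. If it were nonzero, the last nonzero term of its derived series would contradict Step 5. So $\mathfrak r$ is the center, and $\mathfrak g=\mathfrak r\oplus\mathfrak s$ with $\mathfrak s=[\mathfrak g,\mathfrak g]$ semisimple.

A central element commutes with $G$, hence with the maps in (8). It therefore has every extreme vector $v$ as an eigenvector. Thus $\mathcal E$ is the direct sum of the real joint eigenspaces of $\mathfrak r$, and each of them is $\mathfrak s$-invariant.

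Fix a Cartan involution $\theta$ of $\mathfrak s$. Every finite-dimensional real representation of $\mathfrak s$ has an inner product for which the adjoint of $A$ is $-\theta(A)$ (Weyl's unitary trick; see also [18]). Choose one on each joint eigenspace and form their orthogonal sum $(\cdot,\cdot)$. For this inner product, $\mathfrak g$ and $G$ are closed under adjoints. Hence $G$ also preserves the cone $Q$ dual to $\mathcal K^*$ with respect to $(\cdot,\cdot)$.

The interiors of $\mathcal K^*$ and $Q$ meet. Otherwise, some $y\ne0$ would satisfy $(y,\cdot)\ge0$ on $\mathcal K^*$ and $(y,\cdot)\le0$ on $Q$, giving $y\in Q$ and $(y,y)\le0$. By Step 3, the orbit of a common interior point is $\operatorname{int}\mathcal K^*$. This orbit is open, and it is relatively closed in $\operatorname{int}Q$ by (F2). So $Q=\mathcal K^*$, and $\mathcal K^*$ is symmetric for $(\cdot,\cdot)$.

Finally, write $(y,z)=\langle Jy,z\rangle$. Then $\mathcal K=JQ$, so $\mathcal K$ is symmetric for the inner product transported by $J$. □

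### 2.4 The measure must be equivalent to the Jordan product

**Theorem 4** *Let $\mathcal K$ be symmetric. A bilinear measure that satisfies (4) satisfies the lower bound in (1).*

*Proof* Let $e$ be the unit. We use the following facts from [13, Chapters I and III]. The group $G$ is transitive on $\operatorname{int}\mathcal K$ and closed under transposition. The skew-symmetric elements of $\mathfrak g$ annihilate $e$. The space $\mathfrak p$ of its symmetric elements consists of the maps $y\mapsto a\circ y$, $a\in\mathcal E$.

Since $\mathfrak g^\top=\mathfrak g$, the trace form is nondegenerate on $\mathfrak g$. Define $\Phi(u,\mu)\in\mathfrak g$ by

$$\operatorname{Tr}(\Phi(u,\mu)A)=\langle Au,\mu\rangle\qquad\text{for all }A\in\mathfrak g.$$

Then $\Phi$ is bilinear and vanishes on $\mathcal C$, and $B=\beta\Phi$ for a linear map $\beta:\mathfrak g\to\mathbb R^p$. Taking $A\in\mathfrak p$ shows that $\|u\circ\mu\|\le\mathrm{const}\cdot\|\Phi(u,\mu)\|$. The definition also gives

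$$\Phi(Tu,T^{-\top}\mu)=T\Phi(u,\mu)T^{-1}\qquad(T\in G).$$

Taking $A$ skew-symmetric shows that $\Phi(u,e)\in\mathfrak p$. The map $\Phi(\cdot,e)$ is injective, hence onto $\mathfrak p$. Therefore

$$\mathcal H:=\Phi(\mathcal E\times\operatorname{int}\mathcal K)=\{TXT^{-1}:T\in G,\ X\in\mathfrak p\}.$$

By continuity, it suffices to bound $\|\beta X\|/\|X\|$ away from zero on $\mathcal H\setminus\{0\}$.

We first obtain such a bound with the spectral radius in place of the norm:

$$\|\beta X\|\ge\delta'\operatorname{spr}(X)\qquad\text{for all }X\in\mathcal H\text{ and some }\delta'>0. \tag{10}$$

Write $X=T\Phi(v,e)T^{-1}\ne0$, with spectral decomposition $v=\sum_i\lambda_ic_i$. Changing the sign of $X$ if necessary, assume that $\lambda_1=\max_i|\lambda_i|$. Rescale $T$ so that $Tc_1\in\Sigma$, and put

$$u_\epsilon=T\Big(c_1+\epsilon\sum_{i>1}\lambda_ic_i\Big),\qquad\mu_\epsilon=T^{-\top}\big(\lambda_1c_1+\epsilon^{-1}(e-c_1)\big).$$

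Since $\Phi(c_i,c_j)=0$ for $i\ne j$, we have $\Phi(u_\epsilon,\mu_\epsilon)=X$. As $\epsilon\downarrow0$, we have $u_\epsilon\to Tc_1$ and

$$d(\mu_\epsilon)=\min_{s\in\Sigma}\big\{\lambda_1\langle T^{-1}s,c_1\rangle+\epsilon^{-1}\langle T^{-1}s,e-c_1\rangle\big\}\longrightarrow\lambda_1\|c_1\|^2.$$

The limit holds because the second inner product is nonnegative on the compact set $\Sigma$ and, $c_1$ being primitive, vanishes only at $s=Tc_1$. So (4) gives $\|\beta X\|\ge\delta\lambda_1\|c_1\|^2$. Norms of nonzero idempotents are bounded away from zero, and $\operatorname{spr}(X)=\operatorname{spr}\Phi(v,e)\le\mathrm{const}\cdot\lambda_1$. This proves (10).

Suppose now that there are $X_k\in\mathcal H$ with $\|X_k\|=1$ and $\beta X_k\to0$. A limit point $Z\in\mathfrak g$ is nonzero, satisfies $\beta Z=0$, and is nilpotent by (10).

Being closed under transposition, $\mathfrak g$ is the direct sum of its center and the semisimple algebra $\mathfrak s=[\mathfrak g,\mathfrak g]$. The two summands are orthogonal for the trace form. If $A$ is central, then $AZ$ is nilpotent, so $\operatorname{Tr}(AZ)=0$. Hence $Z\in\mathfrak s$.

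By the real Jacobson–Morozov theorem, $Z$ is the nilpositive element of an $\mathfrak{sl}_2$-triple in $\mathfrak s$. Every such triple is conjugate to a Cayley triple; see [19, Sects. 9.2 and 9.4] for both results. For the Cartan involution $A\mapsto-A^\top$, this provides $T\in G$ and $H\in\mathfrak p$ such that $Y=T^{-1}ZT$ satisfies $[H,Y]=2Y$ and $[H,Y^\top]=-2Y^\top$. Then

$$X(t):=Te^{tH}(Y+Y^\top)e^{-tH}T^{-1}=e^{2t}Z+e^{-2t}TY^\top T^{-1}$$

belongs to $\mathcal H$, and $\beta X(t)\to0$ as $t\to\infty$. But $\operatorname{spr}X(t)=\operatorname{spr}(Y+Y^\top)>0$, because a nonzero nilpotent operator is not skew-symmetric. This contradicts (10). □

*Proof of Theorem 1* By Theorem 2, the Jordan product, and with it every measure satisfying (1), yields AGP and hence AKKT. This proves the "if" part of (b). It also proves the "if" part of (a), since AKKT does not depend on the inner product.

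Conversely, suppose that $B$-CAKKT implies AKKT for linear $f$ and $C^\infty$ functions $g$. Lemma 1 gives (4). Theorem 3 then gives the "only if" part of (a), and Theorems 2 and 4 give (1). After the change of inner product supplied by Theorem 3, the "if" part shows that the implication holds for all $C^1$ data. This proves the last assertion. □

In particular, no bilinear measure gives AKKT on the exponential cone, on a non-simplicial polyhedral cone, or on a homogeneous cone that is not self-dual for any inner product. Also, (1) forces $B(\cdot,e)$ to be injective, so at least $\dim\mathcal E$ scalar components are needed. The inner product alone therefore fails on every proper cone of dimension at least two.

## 3 Global convergence of an Augmented Lagrangian algorithm and its converse

Let $\mathcal K$ be any proper cone. We consider the measure

$$\Delta(u,\mu):=\langle u,\mu\rangle+\|\mu\|\operatorname{dist}(u,\mathcal K),\qquad u\in\mathcal E,\ \mu\in\mathcal K^*.$$

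We say that a feasible point satisfies **$\Delta$-AKKT** if some stationary sequence has

$$(1+\|\mu^k\|)\,\Delta(g(x^k),\mu^k)\to0. \tag{11}$$

Moreau's decomposition and the Cauchy–Schwarz inequality give $\Delta(u,\mu)\ge\langle\Pi_{\mathcal K}(u),\mu\rangle\ge0$. Hence (11) implies AGP.

The Augmented Lagrangian function and its gradient in $x$ are

$$L_\rho(x,\bar\mu)=f(x)+\frac1{2\rho}\big(\|[\bar\mu-\rho g(x)]_+\|^2-\|\bar\mu\|^2\big),\qquad\nabla L_\rho(x,\bar\mu)=\nabla_x\mathcal L\big(x,[\bar\mu-\rho g(x)]_+\big).$$

**Algorithm 1** The inputs are $\rho_1>0$, $\tau\in(0,1)$, $\gamma>1$, $M>0$, positive tolerances $\varepsilon_k\to0$, and $\bar\mu^1\in\mathcal K^*$ with $\|\bar\mu^1\|\le M$. For $k=1,2,\dots$:

1. Find $x^k$ with $\|\nabla L_{\rho_k}(x^k,\bar\mu^k)\|\le\varepsilon_k$.
2. Set $\mu^k=[\bar\mu^k-\rho_kg(x^k)]_+$ and $V^k=(\mu^k-\bar\mu^k)/\rho_k$. If $k>1$ and $\|V^k\|\le\tau\|V^{k-1}\|$, choose $\rho_{k+1}\ge\rho_k$. Otherwise choose $\rho_{k+1}\ge\gamma\rho_k$.
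3. Select $\bar\mu^{k+1}\in\mathcal K^*$ with $\|\bar\mu^{k+1}\|\le M$ by any safeguarding rule.

The method of [6] is the case $\mathcal K=\mathbb S^m_+$, with equalities in Step 2 and a projection in Step 3. Part of our result uses the generalized Łojasiewicz inequality of [3, 6] at a feasible point $x^*$.

**Assumption 1** Near $x^*$ we have $P(x)\le\phi(x)\|\nabla P(x)\|$, where $\phi(x)\to0$ as $x\to x^*$.

Both proofs below rely on the function

$$\chi_\mu(z):=\tfrac12\|[z]_+\|^2-\langle\mu,z\rangle+\tfrac12\|\mu\|^2,\qquad\mu\in\mathcal K^*.$$

It is nonnegative because $\langle\mu,z\rangle\le\langle\mu,[z]_+\rangle$, and its gradient $[z]_+-\mu$ is $1$-Lipschitz. For $\rho>0$, expanding the square gives

$$\chi_\mu(-\rho u)=\rho\,\Delta(u,\mu)+\tfrac12\big(\rho\operatorname{dist}(u,\mathcal K)-\|\mu\|\big)^2. \tag{12}$$

**Theorem 5** *Let a subsequence of the iterates of Algorithm 1 converge to a feasible point $x^*$. Along this subsequence:*

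*(a) $(x^k,\mu^k)$ is stationary and satisfies (11), so $x^*$ satisfies $\Delta$-AKKT;*

*(b) if Assumption 1 holds, then also $B(g(x^k),\mu^k)\to0$ for every bilinear measure $B$.*

*Proof* Stationarity follows from Step 1. Moreau's decomposition of $g(x^k)-\bar\mu^k/\rho_k$ shows that $(g(x^k)+V^k,\mu^k)\in\mathcal C$. Hence

$$\Delta(g(x^k),\mu^k)\le2\|\mu^k\|\|V^k\|,\qquad B(g(x^k),\mu^k)=-B(V^k,\mu^k). \tag{13}$$

(i) Suppose that $\{\rho_k\}$ is bounded. The test in Step 2 then holds for all large $k$, so $V^k\to0$ and $\mu^k=\bar\mu^k+\rho_kV^k$ is bounded. Both claims follow from (13).

(ii) Suppose that $\rho_k\to\infty$. Nonexpansiveness of the projection gives

$$\|\mu^k-\rho_k[-g(x^k)]_+\|\le M,\qquad\|\mu^k\|\le M+\rho_k\sqrt{P(x^k)}. \tag{14}$$

In particular $(1+\|\mu^k\|)/\rho_k\to0$. The function $\chi_{\mu^k}$ and its gradient vanish at $\bar\mu^k-\rho_kg(x^k)$. Therefore $\chi_{\mu^k}(-\rho_kg(x^k))\le M^2/2$. By (12), $\Delta(g(x^k),\mu^k)\le M^2/(2\rho_k)$, which proves (a).

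For (b), we use Assumption 1 as in [3, 4]. The vectors $Dg(x^k)^*\mu^k$ are bounded, and $\nabla P=-2Dg^*[-g]_+$. By (14), $\rho_k\nabla P(x^k)$ is bounded, so $\rho_kP(x^k)\to0$. Then (14) gives $\|\mu^k\|^2/\rho_k\to0$, and hence

$$\|\mu^k\|\|V^k\|\le\|\mu^k\|(M+\|\mu^k\|)/\rho_k\to0.$$

Now (13) proves (b). □

The next theorem shows that part (a) cannot be strengthened as a property of $x^*$ when $Dg$ is locally Lipschitz.

**Theorem 6** *Let $x^*$ satisfy $\Delta$-AKKT, and let $Dg$ be Lipschitz near $x^*$. Fix $\tau$, $\gamma$, $M$, $\bar\mu^1$ and any safeguarding rule. Then, for suitable tolerances and penalty parameters, Algorithm 1 has a run whose iterates converge to $x^*$.*

*Proof* Take a stationary sequence satisfying (11). Put

$$w_k=1+\|\mu^k\|,\qquad a_k=\operatorname{dist}(g(x^k),\mathcal K),\qquad \rho_k=\begin{cases}w_k/a_k,&a_k>0,\\ kw_k^3,&a_k=0.\end{cases}$$

Then $w_k/\rho_k\to0$, and so $\rho_k\to\infty$. By (12),

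$$\frac{w_k}{\rho_k}\chi_{\mu^k}(-\rho_kg(x^k))\le w_k\Delta(g(x^k),\mu^k)+\tfrac12\max\{a_k,1/k\}\to0.$$

Consequently

$$\eta_k:=\Big(\frac{w_k}{\rho_k}\big(2\chi_{\mu^k}(-\rho_kg(x^k))+M^2\big)\Big)^{1/2}\to0.$$

Fix $k$ and any $b\in\mathcal K^*$ with $\|b\|\le M$, and define

$$\Psi(y)=\rho_k^{-1}\chi_{\mu^k}(b-\rho_kg(y))\ge0.$$

A function $\chi$ with $1$-Lipschitz gradient satisfies $\chi(z+b)+\chi(z-b)\le2\chi(z)+\|b\|^2$. Since $\chi_{\mu^k}\ge0$, this gives $w_k\Psi(x^k)\le\eta_k^2$.

Let $y$ minimize the coercive function $\Psi+w_k\|\cdot-x^k\|^2$. Comparing with the value at $x^k$ and using the first-order condition, we obtain

$$w_k\|y-x^k\|\le\eta_k,\qquad\|\nabla\Psi(y)\|=2w_k\|y-x^k\|\le2\eta_k.$$

Moreover, $\nabla\Psi(y)=Dg(y)^*(\mu^k-[b-\rho_kg(y)]_+)$, so

$$\nabla L_{\rho_k}(y,b)=\nabla_x\mathcal L(y,\mu^k)+\nabla\Psi(y).$$

Let $\ell$ be a Lipschitz constant of $Dg$ near $x^*$. For all large $k$,

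$$\|\nabla L_{\rho_k}(y,b)\|\le\|\nabla_x\mathcal L(x^k,\mu^k)\|+\max_{\|z-x^k\|\le\eta_k}\|\nabla f(z)-\nabla f(x^k)\|+(\ell+2)\eta_k=:\varepsilon_k.$$

The numbers $\varepsilon_k$ are positive, do not depend on $b$, and tend to zero.

Discard finitely many indices and pass to a subsequence with $\rho_{k+1}\ge\gamma\rho_k$. These penalty parameters are allowed in Step 2 whatever the outcome of the test. At iteration $k$, accept in Step 1 the point $y$ constructed for $b=\bar\mu^k$. It lies within $\eta_k$ of $x^k$, so the iterates converge to $x^*$. □

For locally Lipschitz $Dg$, the attainable feasible limit points are thus exactly the $\Delta$-AKKT points, whatever the safeguarding rule. Taking $\bar\mu^k=0$ shows that they are also those of the external penalty method. If Assumption 1 holds as well, Theorems 6 and 5(b) show that $\Delta$-AKKT implies $B$-CAKKT for every bilinear measure. The converse fails on every proper cone.

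**Example 2** Choose $e\in\operatorname{int}\mathcal K$ and $\nu\in\mathcal K^*$ with $\langle e,\nu\rangle=1$. Let $f(x)=x$ and $g(x)=x^2e$ for $x\in\mathbb R$. Here $P\equiv0$, so Assumption 1 holds. The sequence $x^k=1/k$, $\mu^k=k\nu/2$ is stationary at the origin, and $B(g(x^k),\mu^k)=O(1/k)$ for every bilinear $B$.

On the other hand, every stationary sequence at the origin has $2x^k\langle e,\mu^k\rangle\to1$, and therefore

$$\|\mu^k\|\,\Delta(g(x^k),\mu^k)\ge\frac{(x^k)^2\langle e,\mu^k\rangle^2}{\|e\|}\to\frac1{4\|e\|}.$$

The origin is not a local minimizer. Every bilinear condition accepts it, while Theorem 5(a) excludes it as a limit point of Algorithm 1.

## 4 Final remarks

Among proper cones and bilinear measures, the implication proved in [6] for semidefinite programming singles out the symmetric cones and, up to equivalence, the Jordan product. On these cones, Theorem 2 upgrades any CAKKT convergence result for (NCP) to AGP, with separate control of the positive and negative parts of the constraint. For the Augmented Lagrangian method, condition (11) requires no algebraic structure.

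Two restrictions remain. The counterexamples in Lemma 1 are $C^\infty$, and we do not know whether the classification changes if only analytic data are admitted. Theorem 6 uses both the Lipschitz continuity of $Dg$ and the freedom to increase the penalty parameter. We make no converse claim for the fixed update $\rho_{k+1}\in\{\rho_k,\gamma\rho_k\}$, although Theorem 5 covers it.

## References

1. Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**, 627–641 (2011)
2. Martínez, J.M., Svaiter, B.F.: A practical optimality condition without constraint qualifications for nonlinear programming. J. Optim. Theory Appl. **118**, 117–133 (2003)
3. Andreani, R., Martínez, J.M., Svaiter, B.F.: A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM J. Optim. **20**, 3533–3554 (2010)
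4. Andreani, R., Haeser, G., Viana, D.S.: Optimality conditions and global convergence for nonlinear semidefinite programming. Math. Program. **180**, 203–235 (2020)
5. Andreani, R., Fukuda, E.H., Haeser, G., Santos, D.O., Secchin, L.D.: Optimality conditions for nonlinear second-order cone programming and symmetric cone programming. J. Optim. Theory Appl. (2024). doi:10.1007/s10957-023-02338-6
6. Andreani, R., Fukuda, E.H., Haeser, G., Santos, D.O., Secchin, L.D.: On the use of Jordan Algebras for improving global convergence of an Augmented Lagrangian method in nonlinear semidefinite programming. Comput. Optim. Appl. (2021). doi:10.1007/s10589-021-00281-8
7. Andreani, R., Gómez, W., Haeser, G., Mito, L.M., Ramos, A.: On optimality conditions for nonlinear conic programming. Math. Oper. Res. (2022). doi:10.1287/moor.2021.1203
8. Andreani, R., Haeser, G., Ramos, A., Santos, D.O., Secchin, L.D., Serranoni, A.: Strong global convergence properties of algorithms for nonlinear symmetric cone programming. Optimization Online (2024)
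9. Okabe, K., Yamakawa, Y., Fukuda, E.H.: A revised sequential quadratic semidefinite programming method for nonlinear semidefinite optimization. arXiv:2204.00369 (2022)
10. Andreani, R., Haeser, G., Mito, L.M., Ramos, A., Secchin, L.D.: On the best achievable quality of limit points of augmented Lagrangian schemes. Numer. Algorithms **90**, 851–877 (2022)
11. Rudolf, G., Noyan, N., Papp, D., Alizadeh, F.: Bilinear optimality constraints for the cone of positive polynomials. Math. Program. **129**, 5–31 (2011)
12. Gowda, M.S., Tao, J.: On the bilinearity rank of a proper cone and Lyapunov-like transformations. Math. Program. **147**, 155–170 (2014)
13. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Clarendon Press, Oxford (1994)
14. Vey, J.: Sur les automorphismes affines des ouverts convexes saillants. Ann. Scuola Norm. Sup. Pisa **24**, 641–665 (1970)
15. Vinberg, E.B.: The structure of the group of automorphisms of a homogeneous convex cone. Trans. Moscow Math. Soc. **13**, 63–93 (1965)
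16. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
17. Bourbaki, N.: Lie Groups and Lie Algebras, Chapters 1–3. Springer, Berlin (1989)
18. Mostow, G.D.: Self-adjoint groups. Ann. of Math. **62**, 44–55 (1955)
19. Collingwood, D.H., McGovern, W.M.: Nilpotent Orbits in Semisimple Lie Algebras. Van Nostrand Reinhold, New York (1993)
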